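\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\dir}{\rightsquigarrow}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Classification of Separation Criteria\\ in Categorical Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separation criterion decides whether the maximum likelihood estimate (MLE) is finite from the design and the categories observed at each design point, without using their weights. Such criteria are known for particular families, most generally for latent polyhedral models. We determine which response functions have one and what it can be. The decisive property is regularity: if a category survives at infinity in some direction, its limiting probability in that direction is at least its initial probability. In every regular model, the directions in which a category survives form a polyhedral cone. Structure vectors therefore exist without a latent representation, and overlap is the criterion. Every model with a concave log-likelihood is regular. Conversely, under a tameness condition met by the usual links, a nondegenerate model with any separation criterion is regular. For links on the whole predictor space the possible criteria form a finite list. After a linear change of predictors, each is the criterion of a hierarchical logit model on a unique rooted tree. There are $4$ criteria for three categories and $26$ for four, and the only symmetric one is that of Albert and Anderson. As an application, a tame adjacent-category model with at least four categories has a separation criterion only when its link is logistic.
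\end{abstract}

\section{Introduction}

An analyst whose logistic regression diverges does not have to evaluate the likelihood to find out why. It is enough to know which categories occurred at which covariate values. How often they occurred is irrelevant, and the remaining question is one of linear inequalities. Neither feature is to be expected of an arbitrary likelihood. This paper asks which categorical response models have the first feature. It shows that the first feature forces the second, and that for link functions on the whole predictor space the possible systems of inequalities can be listed.

The classical criteria concern log-linear, binary, and multinomial models \citep{Haberman,Silvapulle,AA,FR}. \citet{Kaufmann} expressed existence for concave quantal and ordinal likelihoods through directions of recession and worked these out for standard models. \citet{SHRa} unified the model-specific results. When each outcome is a latent polyhedral event with thresholds linear in the parameter, the threshold maps supply finitely many \emph{structure vectors}, and overlap of these vectors characterizes existence. The resulting linear programs are available in software \citep{RSH}. The extension to nonlinear thresholds was left open. \citet{SHRb} then studied the nonlinear reference-ratio family and showed that the usual overlap criterion fails for several of its links. All of these results start from a given construction. They do not say which models have structure vectors, or whether a different criterion takes over when overlap fails.

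We start from an arbitrary continuous response function. Our first result is that a single inequality at infinity, which we call regularity, produces structure vectors (Theorem~\ref{thm:existence}). Latent polyhedral models are regular, and so is every model with a concave log-likelihood. The recession cone of one log-concave function can be any closed convex cone. The theorem shows that finitely many positive log-concave functions on $\R^k$ that sum to one must all have polyhedral recession cones.

Our second result is the converse (Theorem~\ref{thm:converse}). If a tame nondegenerate model is not regular, there are two weighted data sets with the same design and the same observed categories such that one has a finite MLE and the other has no MLE. Such a model has no separation criterion of any kind, linear or nonlinear.

Our third result is the classification (Theorem~\ref{thm:tree}). Arrange the categories as the leaves of a rooted tree and place a multinomial logit model at each internal vertex. Every regular link from $\R^{m-1}$ onto the probability simplex has, after a linear change of predictors, the criterion of exactly one such model. Thus the multinomial criterion, the sequential criterion, and their nestings are the only ones. The same conclusion holds without tameness for every link whose MLE is unique on all full-rank data without zero weights (Theorem~\ref{thm:concave}).

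Section~\ref{sec:framework} defines separation criteria and regularity. Sections~\ref{sec:existence} and~\ref{sec:converse} prove sufficiency and necessity. Section~\ref{sec:trees} classifies the links, Section~\ref{sec:uniqueness} treats concavity and uniqueness, and Section~\ref{sec:ratio} applies the results to reference-ratio and adjacent-category models. Each proof follows its statement.

\section{Response Maps and Separation Criteria}
\label{sec:framework}

\subsection{Likelihood and Finite Estimates}

Write $[m]=\{1,\ldots,m\}$ and let $\Delta$ be the set of strictly positive probability vectors on $[m]$. A predictor domain is a nonempty set
\[
D=\{x\in\R^k: a'x>0\text{ for all }a\in\mathcal A\}
\]
with $\mathcal A$ finite. Its closure is denoted by $K$. Empty $\mathcal A$ gives $D=\R^k$, and the ordered predictors of cumulative-link models are the main other example. A \emph{response map} is a continuous function $h:D\to\Delta$. A \emph{link} is a response map that is a bijection from $\R^{m-1}$ onto $\Delta$. We use this word for what is often called the inverse link.

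A design consists of matrices $Z_1,\ldots,Z_n\in\R^{p\times k}$ for which $\Theta=\{\beta: Z_i'\beta\in D\text{ for all }i\}$ is nonempty. The observations are real weights $y_{ij}\geq0$ with $\sum_jy_{ij}>0$. This includes counts, survey weights, and fractional responses. The log-likelihood is
\begin{equation}
\ell(\beta)=\sum_{i=1}^n\sum_{j=1}^m y_{ij}\log h_j(Z_i'\beta),\qquad\beta\in\Theta,
\end{equation}
and the \emph{pattern} of the data is $\{(i,j):y_{ij}>0\}$.

The MLE \emph{exists} if $\ell$ attains its supremum. It is \emph{finite} if every sequence along which $\ell$ tends to its supremum is bounded. For $D=\R^k$, a finite MLE exists and the set of maximizers is compact. On a smaller domain a bounded maximizing sequence may approach the boundary of $\Theta$, as when two cutpoints merge. We do not count this as divergence.

\begin{definition}[Separation and overlap criteria]
A response map has a \emph{separation criterion} if, for every design, finiteness of the MLE depends on the weights only through their pattern. It has an \emph{overlap criterion} if there are finite sets $\mathcal T_1,\ldots,\mathcal T_m\subset\R^k$ such that, for all designs and weights, the MLE is finite if and only if
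\begin{equation}
\label{eq:overlap}
\{b\in\R^p:s'b\geq0\text{ for all }s\in\mathcal S\}=\{0\},
\qquad\text{where }\mathcal S=\{Z_it:t\in\mathcal T_j,\ y_{ij}>0\}.
\end{equation}
\end{definition}

Following \citet{SHRa}, the elements of $\mathcal S$ are called structure vectors, and $\mathcal S$ has \emph{overlap} if no nonzero $b\in\spn(\mathcal S)$ satisfies $s'b\geq0$ for all $s\in\mathcal S$. Equation~\ref{eq:overlap} says that $\mathcal S$ spans $\R^p$ and has overlap. It can be checked by a rank computation and one linear program.

\subsection{Survival Cones and Regularity}

For $d\neq0$, write $x_n\dir d$ if $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to d/\|d\|$. The \emph{survival cone} of category $j$ is
\[
C_j=\{0\}\cup\Bigl\{d\in K\setminus\{0\}:\ \inf_n h_j(x_n)>0\text{ for some sequence }x_n\dir d\text{ in }D\Bigr\}.
\]
Put $J(d)=\{j:d\in C_j\}$ and $C_J=\bigcap_{j\in J}C_j$. If $j\notin J(d)$, then $h_j(x_n)\to0$ whenever $x_n\dir d$. Since probabilities sum to one, the survival cones cover $K$. In general they are neither closed nor convex.

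\begin{definition}[Regular response map]
A response map is \emph{regular} if
\begin{equation}
\label{eq:regular}
\liminf_{t\to\infty}h_j(x+td)\geq h_j(x)
\qquad\text{for all }j\in[m],\ d\in C_j,\ x\in D.
\end{equation}
\end{definition}

The name comes from choice theory, where regularity means that removing alternatives cannot lower the probability of a remaining one \citep{LS}. Here alternatives are removed by sending the predictor to infinity. We call $h$ \emph{concave} if every $\log h_j$ is concave, which is the same as concavity of $\ell$ for all data.

\begin{prop}
\label{prop:members}
Suppose that the response map $h$ is concave, or that it is latent polyhedral, so that $h_j(x)=G_j(B_j'x)$ for matrices $B_j$ and multivariate distribution functions $G_j$. Then $h_j$ is nondecreasing along every $d\in C_j$. In particular, $h$ is regular.
\end{prop}

\begin{proof}
Let $d\in C_j$ be a unit vector and take $x_n\dir d$ with $h_j(x_n)\geq c>0$. In the latent polyhedral case no coordinate of $B_j'x_n$ can tend to $-\infty$. Hence $B_j'd\geq0$, and $G_j$ is coordinatewise nondecreasing. In the concave case, fix $x\in D$ and $t>0$ and put $\lambda_n=t/\|x_n\|$. For large $n$,
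\[
\log h_j\bigl((1-\lambda_n)x+\lambda_nx_n\bigr)\geq(1-\lambda_n)\log h_j(x)+\lambda_n\log c.
\]
Letting $n\to\infty$ gives $h_j(x+td)\geq h_j(x)$.
\end{proof}

\section{Existence under Regularity}
\label{sec:existence}

\subsection{Limit Models}

The limit of a regular model along a direction is a regular model with one predictor fewer. This parallels the completion of discrete exponential families \citep{BN,Geyer}. There a polyhedral convex support is available from the start. Here we use the limit models to prove that the geometry is polyhedral.

\begin{lemma}
\label{lem:limit}
Let $h$ be regular. Then every $C_j$ is closed, and the following statements hold for each $d\in K\setminus\{0\}$.
\begin{enumerate}[(a)]
\item For $j\in J(d)$ and $x\in D+\R d$,
\begin{equation}
\label{eq:limit}
h_j^d(x):=\lim_{t\to\infty}h_j(x+td)=\sup\{h_j(x+td):t\in\R,\ x+td\in D\}.
\end{equation}
These functions form a response map $h^d$ with category set $J(d)$ on the predictor domain $D^d=(D+\R d)\cap d^\perp$. Denote its survival cones by $C_j^d\subseteq d^\perp$.
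\item For $j\in J(d)$, $v\in C_j$, and $x\in D+\R d$,
\begin{equation}
\label{eq:inherit}
\liminf_{t\to\infty}h_j^d(x+tv)\geq h_j^d(x).
\end{equation}
Consequently $C_j\subseteq C_j^d+\R d$.
\item The map $h^d$ is regular. There is $\delta>0$ such that, for all $e\in d^\perp$ with $\|e\|<\delta$,
\[
d+e\in C_j\quad\Longleftrightarrow\quad j\in J(d)\text{ and }e\in C_j^d.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_n\in C_j$ converge to a nonzero vector $d$, and fix $x\in D$. By regularity there are $t_n\geq n$ with $h_j(x+t_nd_n)\geq h_j(x)/2$. Since $x+t_nd_n\dir d$, we get $d\in C_j$. Thus $C_j$ is closed.

For (a), note that $D+\R d$ is defined by the inequalities $a'x>0$ for those $a\in\mathcal A$ with $a'd=0$. Hence $D^d$ is a predictor domain in $d^\perp$. Write $K^d$ for its closure. Applying Equation~\ref{eq:regular} at every point of $(x+\R d)\cap D$ shows that the lower limit in Equation~\ref{eq:limit} is at least the supremum, so the limit exists and equals the supremum. The categories outside $J(d)$ vanish in the limit, so the positive functions $h_j^d$ sum to one. Each is lower semicontinuous as a supremum of continuous functions on open sets. Each is also one minus the sum of the others, and is therefore continuous.

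For (b), take any $s$ with $x+sd\in D$. Then $h_j^d(x+tv)\geq h_j(x+sd+tv)$ for $t\geq0$, and the lower limit of the right side is at least $h_j(x+sd)$. The supremum over $s$ gives Equation~\ref{eq:inherit}. The projection of $v$ on $d^\perp$ lies in $K^d$. Since $h^d$ is constant along $d$, Equation~\ref{eq:inherit} shows that this projection lies in $C_j^d$.

For (c), choose $\delta$ so that $\|e\|<\delta$ implies $a'(d+e)>0$ for all $a\in\mathcal A$ with $a'd>0$, and $d+e\notin C_j$ for all $j\notin J(d)$. The second requirement can be met because the cones are closed. For such $e\in d^\perp$ we have $d+e\in K$ if and only if $e\in K^d$. The forward implication follows from (b).

For the reverse implication, let $j\in J(d)$ and $e\in C_j^d$ with $0<\|e\|<\delta$. Take $x_n\dir e$ in $D^d$ with $h_j^d(x_n)$ bounded away from zero, and put $z_n=x_n+(\|x_n\|/\|e\|)d$. Then $z_n\dir d+e$, and $z_n\in D$ for large $n$. Since $J(d+e)\subseteq J(d)$,
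\[
\sum_{l\in J(d+e)}h_l^d(x_n)\geq\sum_{l\in J(d+e)}h_l(z_n)\longrightarrow1.
\]
This forces $j\in J(d+e)$. Finally, Equation~\ref{eq:inherit} with $v=d+e$ is the regularity inequality for $h_j^d$ in direction $e$. Every nonzero element of $C_j^d$ is a positive multiple of such an $e$, so $h^d$ is regular.
\end{proof}

\subsection{Structure Vectors without Latent Variables}

\begin{theorem}
\label{thm:existence}
The survival cones of a regular response map are convex polyhedral cones. If $C_j=\{d:t'd\geq0\text{ for all }t\in\mathcal T_j\}$ with $\mathcal T_j$ finite, then the sets $\mathcal T_j$ give an overlap criterion.
\end{theorem}

\begin{proof}
We prove the first statement by induction on $k$, for all numbers of categories. The case $k=0$ is trivial, and so is the case $C_j=\{0\}$. For a unit vector $d\in C_j$, let $\delta_d$ be as in Lemma~\ref{lem:limit}(c) and define
\[
Q_d=C_j^d+\R d,\qquad
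N_d=\{\lambda(d+e):\lambda>0,\ e\in d^\perp,\ \|e\|<\delta_d\}.
\]
By the induction hypothesis, $Q_d$ is a convex polyhedral cone. By Lemma~\ref{lem:limit}, it contains $C_j$ and agrees with $C_j$ on the open cone $N_d$. The unit vectors of $C_j$ form a compact set, so finitely many cones $N_d$ cover $C_j\setminus\{0\}$. Let $N$ be their union and $Q$ the intersection of the corresponding $Q_d$. Then
\[
C_j\setminus\{0\}=Q\cap N.
\]
Thus $C_j\setminus\{0\}$ is a nonempty open and closed subset of $Q\setminus\{0\}$. The latter set is connected unless the convex cone $Q$ is a line. Hence $C_j$ is either $Q$ or a closed half-line. In both cases it is convex and polyhedral.

The cone in Equation~\ref{eq:overlap} is now
\[
R=\{b:Z_i'b\in C_j\text{ whenever }y_{ij}>0\}.
\]
Suppose that $R=\{0\}$. An unbounded sequence in $\Theta$ has a subsequence $\beta_n\dir b$ with $b\neq0$. Some pair with $y_{ij}>0$ has $Z_i'b\notin C_j$. Then $Z_i'b\neq0$ and $Z_i'\beta_n\dir Z_i'b$, so $h_j(Z_i'\beta_n)\to0$. All terms of $\ell$ are nonpositive, so $\ell(\beta_n)\to-\infty$. Hence the MLE is finite.

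Suppose instead that $b\in R\setminus\{0\}$. For every $\beta\in\Theta$, the half-line $\beta+tb$ stays in $\Theta$, and regularity gives $\liminf_{t\to\infty}\ell(\beta+tb)\geq\ell(\beta)$. Moving the terms of a maximizing sequence far enough along $b$ produces an unbounded maximizing sequence.
\end{proof}

The regions of a finite convex partition are polyhedra because any two can be separated by a hyperplane \citep[Proposition~2.3]{LZ}. That argument is not available here. Survival cones can coincide or have empty interior, and their convexity is part of the conclusion. The passage from local to global polyhedrality is in the spirit of \citet{Klee}.

\section{Necessity of Regularity}
\label{sec:converse}

From now on $D=\R^k$. A response map is \emph{nondegenerate} if it is injective and $\min_jh_j(x)\to0$ as $\|x\|\to\infty$. For such a map, $h(x_n)\to h(x)$ implies $x_n\to x$. Every link is nondegenerate, since it is a homeomorphism by invariance of domain.

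\begin{definition}[Tame response map]
A response map on $\R^k$ is \emph{tame} if it satisfies two conditions.
\begin{enumerate}[(T1)]
\item It is definable in an o-minimal expansion of the real exponential field.
\item For some vector $v$ and category $l$, the probability $h_l(tv)$ tends to zero as $t\to-\infty$ and to a positive limit as $t\to\infty$.
\end{enumerate}
\end{definition}

Condition (T1) excludes infinite oscillation. It holds for functions built from arithmetic operations, exponentials, logarithms, and antiderivatives in one variable \citep{Speissegger}. These include the logistic, Gaussian, extreme-value, and Student $t$ distribution functions. We use two standard consequences \citep[Chapters~3, 6, and~7]{vdD}. The first is the monotonicity theorem. A definable function of one variable is monotone and continuously differentiable on each of finitely many intervals, whose number is bounded within a definable family. In particular, the function and its derivative have limits in $[-\infty,\infty]$ at infinity. The second is curve selection. Every point in the closure of a definable set is the limit of a continuous definable curve in that set.

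\subsection{A Test Design}

Far out in direction $d$, a tame model cannot distinguish predictors that differ by a fixed multiple of $d$, except on thin sets. The first lemma turns this into a likelihood bound for finitely many design points.

\begin{lemma}
\label{lem:grid}
Let $h$ satisfy (T1). Let $d$ be a unit vector, $J\subseteq[m]$, $(w_j)_{j\in J}$ a positive probability vector, and $(t_j)_{j\in J}$ real numbers. For every cube $B\subset\R^k$ and $\varepsilon>0$, there are a finite set $G\subset B$ and $\rho>0$ such that
\[
\Psi(x,\tau)=\frac1{|G|}\sum_{z\in G}\sum_{j\in J}w_j\log\frac{h_j\bigl(x+\tau(z+t_jd)\bigr)}{w_j}
\]
is at most $\varepsilon$ whenever $\|x\|>1/\rho$, $\bigl\|x/\|x\|-d\bigr\|<\rho$, and $|\tau-1|<\rho$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $\log(1+m\eta)<\varepsilon/2$, and set
\[
I(x,\tau)=\frac1{\operatorname{vol}(B)}\int_B\sum_{j\in J}w_j\log\frac{h_j\bigl(x+\tau(z+t_jd)\bigr)+\eta}{w_j}\,dz.
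\]
There is an $N$ such that each $h_j$ has at most $N$ monotone pieces on every line. Hence the integrand has total variation at most $A=N\log(1+1/\eta)$ on every line, uniformly in $(x,\tau)$. Divide $B$ into $M^k$ equal subcubes and let $G$ be the set of their centers. In one dimension, the mean of a function over an interval differs from its $M$-point midpoint average by at most its total variation divided by $M$. Replacing one integration at a time gives $\Psi\leq I+kA/M$. Fix $M$ with $kA/M<\varepsilon/2$.

Suppose that no $\rho$ works. Then $(d,0,1)$ is in the closure of the definable set
\[
\{(x/\|x\|,\,1/\|x\|,\,\tau):x\neq0,\ \Psi(x,\tau)>\varepsilon\}.
\]
Curve selection gives a definable curve $(x(t),\tau(t))$ on which $\Psi>\varepsilon$, with $x(t)\dir d$ and $\tau(t)\to1$. By the monotonicity theorem we may parameterize it so that $d'x(t)=t$ for large $t$. Then $x(t)/t\to d$. Each coordinate of the derivative of $x(t)$ has a limit, which must be the corresponding coordinate of $d$. Therefore
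\begin{equation}
\label{eq:increment}
x(t+s)-x(t)\longrightarrow sd\qquad\text{for every fixed }s\in\R.
\end{equation}

The functions $f_t(z)=h(x(t)+z)$ are uniformly bounded. By the monotonicity theorem they converge pointwise to some $f$, and hence locally in $L^1$. If affine maps $A_t$ converge to a translation $A_\infty$, then $f_t\circ A_t\to f\circ A_\infty$ locally in $L^1$. Indeed, $(f_t-f)\circ A_t\to0$ by a change of variables, and $f\circ A_t\to f\circ A_\infty$ by approximation of $f$ with continuous functions.

Apply this to $f_{t+s}(z)=f_t\bigl(z+x(t+s)-x(t)\bigr)$. Equation~\ref{eq:increment} shows that, for each $s$, $f(z+sd)=f(z)$ for almost all $z$. Applying it again with $A_tz=\tau(t)(z+t_jd)$ gives
\[
I(x(t),\tau(t))\longrightarrow\frac1{\operatorname{vol}(B)}\int_B\sum_{j\in J}w_j\log\frac{f_j(z)+\eta}{w_j}\,dz\leq\log(1+m\eta)<\frac\varepsilon2,
\]
where the first inequality is Jensen's. Thus $\Psi<\varepsilon$ far along the curve, a contradiction.
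\end{proof}

Call two data sets \emph{discordant} if they have the same design and pattern, the MLE is finite for the first, and it does not exist for the second. Write $\KL(\pi\|\tilde\pi)=\sum_j\pi_j\log(\pi_j/\tilde\pi_j)$.

\begin{lemma}
\label{lem:test}
Let $h$ be tame and nondegenerate, and suppose that there are no discordant data sets. If $x_n\dir d$ and $h(x_n)$ converges to a vector $\pi$ with support $J$, then
\begin{equation}
\label{eq:test}
\sum_{j\in J}\sup_{t\in\R}h_j(z+td)\leq1\qquad\text{for every }z\in\R^k.
\end{equation}
\end{lemma}

\begin{proof}
Let $\|d\|=1$. If Equation~\ref{eq:test} fails, there are $z_0$, $t_j$, and $\kappa>0$ with $\sum_{j\in J}h_j(z_0+t_jd)=\exp(\kappa)$. Put $w_j=\exp(-\kappa)h_j(z_0+t_jd)$. The function $\sum_jw_j\log\{h_j(z+t_jd)/w_j\}$ equals $\kappa$ at $z_0$, so it is at least $3\kappa/4$ on a small cube $B$. Take $G$, $\rho$, and $\Psi$ from Lemma~\ref{lem:grid} with $\varepsilon=\kappa/2$. Then $\Psi(0,1)\geq3\kappa/4$. Also $\Psi\leq-\sum_jw_j\log w_j\leq\log m$ everywhere.

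Choose $a_1,\ldots,a_q$ with $a_r'd>0$ such that every unit vector $u$ with $a_r'u\geq0$ for all $r$ satisfies $\|u-d\|<\rho$. One may take $d$ and the vectors $\eta d\pm b$, where $b$ runs through an orthonormal basis of $d^\perp$ and $\eta>0$ is small. Let $v$ be as in (T2), and let $\pi^+=\lim_{t\to\infty}h(tv)$ have support $J^+$. The parameter is $\beta=(x,\tau)\in\R^{k+1}$. The design and pattern consist of three groups of linear predictors:
\begin{enumerate}[(i)]
\item $x+\tau(z+t_jd)$ for $z\in G$ and $j\in J$, each with observed categories $J$;
\item $(a_r'x)v$ for $r\in[q]$, each with observed categories $J^+$;
\item $\tau v$, with observed categories $[m]$.
\end{enumerate}

For the first data set, give weight $\lambda>0$ to every observed category in groups (i) and (ii). Add weight $w_j/|G|$ to category $j$ at the predictor indexed by $(z,j)$. Use the weight vector $\Lambda h(v)$ in group (iii). Up to an additive constant, the log-likelihood is
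\[
\ell(x,\tau)=\Psi(x,\tau)+\lambda\ell_0(x,\tau)-\Lambda\KL\bigl(h(v)\,\|\,h(\tau v)\bigr),
\]
where $\ell_0\leq0$ is the log-likelihood of groups (i) and (ii) with unit weights. Choose $\lambda$ so small that $\ell(0,1)>\kappa/2$. By nondegeneracy the divergence is bounded away from zero on $|\tau-1|\geq\rho$. Choose $\Lambda$ so large that $\ell\leq0$ there.

An unbounded maximizing sequence would eventually have $|\tau-1|<\rho$, and along a subsequence $x\dir u$ for a unit vector $u$. If $\|u-d\|<\rho$, then eventually $\ell\leq\Psi\leq\kappa/2<\ell(0,1)$. Otherwise $a_r'u<0$ for some $r$, and (T2) gives $\ell_0\to-\infty$. Both cases are impossible, so the MLE is finite.

For the second data set, use the weight vectors $\pi$, $\pi^+$, and $h(0)$ in groups (i), (ii), and (iii). The pattern is unchanged. Each weight vector sums to one, so $\ell\leq\sum_{y_{ij}>0}y_{ij}\log y_{ij}$, with equality only if all fitted vectors equal their weight vectors. Along $\beta_n=(x_n,0)$ we have $a_r'x_n\to\infty$, so all fitted vectors converge to their weight vectors. The bound is therefore the supremum. It is not attained, because nondegeneracy forces $\pi$ to have a zero coordinate. The two data sets are discordant, a contradiction.
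\end{proof}

\subsection{Overlap Is the Only Criterion}

\begin{theorem}
\label{thm:converse}
For a tame nondegenerate response map $h$, the following are equivalent:
\begin{enumerate}[(a)]
\item $h$ has a separation criterion.
\item There are no discordant data sets.
\item $h$ is regular.
\item $h$ has an overlap criterion.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:existence} shows that (c) implies (d). By definition, (d) implies (a) and (a) implies (b). Assume (b), fix a nonzero $d\in C_j$, and put $g_l(x)=\sup_{t\in\R}h_l(x+td)$ for $l\in[m]$. We first show that
\begin{equation}
\label{eq:key}
z_n\dir d\ \text{ and }\ h_j(z_n)\to c>0\quad\Longrightarrow\quad g_j(z_n)\to c.
\end{equation}
It suffices to prove this along subsequences on which $h(z_n)$ converges. The support $J$ of the limit contains $j$. Lemma~\ref{lem:test}, evaluated at $z=z_n$, and the inequalities $g_l\geq h_l$ give
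\[
h_j(z_n)\leq g_j(z_n)\leq1-\sum_{l\in J\setminus\{j\}}h_l(z_n)\longrightarrow c.
\]

By the monotonicity theorem, $c(x)=\lim_{t\to\infty}h_j(x+td)$ exists for every $x$. Suppose that $c$ vanishes identically. Since $d\in C_j$, there are $x_n\dir d$ and $b>0$ with $h_j(x_n)\geq2b$. By continuity there are $t_n\geq0$ with $h_j(x_n+t_nd)=b$. Then $z_n=x_n+t_nd\dir d$ and $g_j(z_n)\geq2b$, contrary to Equation~\ref{eq:key}. Hence $c(x^*)>0$ for some $x^*$.

Suppose next that $c(x)=0$ for some $x$. Let $\mu>0$ be the minimum of $h_j$ on the segment from $x$ to $x^*$, and take $0<b<\min\{\mu,c(x^*)\}$. For large $n$ the segment contains a point $u_n$ with $h_j(u_n+nd)=b$. Then $z_n=u_n+nd\dir d$ and $g_j(z_n)\geq h_j(u_n)\geq\mu$, again contrary to Equation~\ref{eq:key}.

Thus $c(x)>0$ for every $x$. Equation~\ref{eq:key} with $z_n=x+nd$ gives $c(x)=g_j(x)\geq h_j(x)$, which is regularity.
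\end{proof}

Because of (b), the negative conclusion does not depend on how finiteness is defined. In a tame nondegenerate model that is not regular, the design and pattern do not even determine whether the likelihood attains its supremum.

\section{The Classification of Links}
\label{sec:trees}

\subsection{Dimensions of the Survival Cones}

\begin{lemma}
\label{lem:dim}
Let $h$ be regular on $\R^k$, and write $h^0=h$.
\begin{enumerate}[(a)]
\item The support of every point in the closure of $h(\R^k)$ is $J(d)$ for some $d\in\R^k$.
\item For $d\in\R^k$, let $L=\spn(C_{J(d)})$. Then $h_j^d(x)=\sup_{v\in L}h_j(x+v)$ for all $j\in J(d)$ and $x\in\R^k$.
\item If $h$ is a link, then
\begin{equation}
\label{eq:dim}
\dim(C_J)=m-|J|\qquad\text{for every nonempty }J\subseteq[m].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use induction on $k$. A point of $h(\R^k)$ has support $J(0)=[m]$, which also settles $k=0$. Any other point $\pi$ of the closure is a limit of $h(x_n)$ with $x_n\dir d$ for some $d\neq0$. It is supported in $J(d)$. Since $h_j^d\geq h_j$ on $J(d)$ and the $h_j^d$ sum to one, we also have $h_j^d(x_n)\to\pi_j$ for $j\in J(d)$. By the induction hypothesis for $h^d$, the support of $\pi$ is $\{j\in J(d):e\in C_j^d\}$ for some $e\in d^\perp$. After scaling $e$ down, Lemma~\ref{lem:limit}(c) identifies this set with $J(d+e)$.

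For (b), let $v\in C_{J(d)}$. Equation~\ref{eq:inherit}, or Equation~\ref{eq:regular} if $d=0$, holds for every $j\in J(d)$. These probabilities sum to one, so $h^d(x+tv)\to h^d(x)$. Replacing $x$ by $x+sv$ does not change the limit, so $h^d$ is constant along $v$. Hence it is constant along $L$, and $h_j^d(x)\geq h_j(x+v)$ for all $v\in L$. The reverse inequality for the supremum holds because $d\in L$.

For (c), part (a) shows that every nonempty $J$ is of the form $J(d)$. By (b),
\[
\sum_{j\in J}\ \sup_{v\in\spn(C_J)}h_j(v)=1.
\]
If $J\subsetneq J'$, then $C_{J'}\subseteq C_J$. All terms in the displayed sums are positive, so the two cones cannot have the same span. Thus $\dim(C_J)$ decreases strictly along every maximal chain from a singleton to $[m]$. Such a chain has $m$ members, and the possible dimensions are $m-1,\ldots,0$.
\end{proof}

\subsection{Trees and Hierarchical Logit Models}

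A \emph{tree on $[m]$} is a rooted tree whose leaves are labeled by $[m]$ and whose internal vertices each have at least two children. At an internal vertex $\nu$, assign a utility $u_{\nu c}$ to each child $c\in\ch(\nu)$, defined up to a common shift. The utility space
\[
E_T=\bigoplus_{\nu\text{ internal}}\R^{\ch(\nu)}/\R\mathbf 1
\]
has dimension $m-1$. Write $\nu\succ j$ if $\nu$ is an ancestor of leaf $j$, and let $c(\nu,j)$ be the child of $\nu$ on the path to $j$. The \emph{hierarchical logit link} is
\[
h_j^T(u)=\prod_{\nu\succ j}\frac{\exp(u_{\nu,c(\nu,j)})}{\sum_{c\in\ch(\nu)}\exp(u_{\nu c})}.
\]
This is a partitioned conditional model in the sense of \citet{PTGb}. It is concave, and it is a link because a point of $\Delta$ corresponds to exactly one family of conditional probabilities at the internal vertices. Its survival cones are
\[
C_j^T=\{u\in E_T:u_{\nu,c(\nu,j)}\geq u_{\nu c}\text{ for all }\nu\succ j\text{ and }c\in\ch(\nu)\}.
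\]
The tree with one internal vertex gives multinomial logit. A tree that splits off one category at a time gives sequential logit. The cones $C_j^T$ form a hierarchical affine partition as defined by \citet{AK}. The next proposition shows that Equation~\ref{eq:dim} leaves no other possibility.

\begin{prop}
\label{prop:fan}
Let convex polyhedral cones $C_1,\ldots,C_m$ cover a real vector space $E$ of dimension $m-1$ and satisfy Equation~\ref{eq:dim}. Then there are a tree $T$ on $[m]$ and a linear isomorphism $A:E\to E_T$ with $AC_j=C_j^T$ for every $j$.
\end{prop}

\begin{proof}
The case $m=1$ is trivial. For $m\geq2$ we find a set $P$ of sibling leaves, merge it into one category, and use induction.

\smallskip
\noindent\emph{Step 1: the sibling set.}
For each $j$, choose a nonzero $r_j\in C_{[m]\setminus\{j\}}$. These $m$ vectors are linearly dependent. Let $P$ index a minimal dependent subfamily, so that $|P|\geq2$ and $\sum_{j\in P}\lambda_jr_j=0$ with all $\lambda_j\neq0$. We may assume that some $\lambda_j$ is positive. The vector
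\[
\sum_{\lambda_j>0}\lambda_jr_j=\sum_{\lambda_j<0}|\lambda_j|r_j
\]
lies in every $C_l$, because at least one of the two sums omits $r_l$. It is zero because $C_{[m]}=\{0\}$. Minimality now shows that all $\lambda_j$ are positive. After rescaling,
\begin{equation}
\label{eq:circuit}
\sum_{j\in P}r_j=0.
\end{equation}
Hence the convex cone generated by these vectors is a subspace $W$, and any $|P|-1$ of them form a basis of $W$. For $l\notin P$ we have $W\subseteq C_l$ and therefore $C_l+W=C_l$.

For $j\in P$, Equation~\ref{eq:circuit} gives $-r_j\in C_j$. We claim that
\begin{equation}
\label{eq:outside}
-r_j\notin C_l\qquad\text{for distinct }j,l\in P.
\end{equation}
Otherwise, with $J=([m]\setminus P)\cup\{j,l\}$, the cone $C_J$ would contain $-r_j$ and all $r_i$ with $i\in P\setminus\{j,l\}$. These are $|P|-1$ independent vectors, whereas $\dim(C_J)=|P|-2$.

\smallskip
\noindent\emph{Step 2: the merged cone is convex.}
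Put $C_*=\bigcup_{j\in P}C_j$ and $U=E\setminus\bigcup_{l\notin P}C_l$, so that $U\subseteq C_*$. By Equation~\ref{eq:dim}, the cones are full-dimensional and have disjoint interiors. Each is the closure of its interior, so the interior of one misses all the others. It follows that $C_*$ is the closure of $U$. Both sets are invariant under $W$.

Fix $j\in P$ and $x\in U$. The point $x-tr_j$ lies in $U$. By Equation~\ref{eq:outside} and closedness of the cones, for large $t$ it lies in no $C_l$ with $l\in P\setminus\{j\}$. Hence it lies in $C_j$. Thus $U\subseteq C_j+W\subseteq C_*$. The cone $C_j+W$ is polyhedral and therefore closed, so
\begin{equation}
\label{eq:merge}
C_*=C_j+W\qquad\text{for every }j\in P.
\end{equation}

\smallskip
\noindent\emph{Step 3: utilities for the siblings.}
For distinct $j,l\in P$, choose a nonzero linear form $\varphi_{jl}$ that is nonnegative on $C_j$ and nonpositive on $C_l$. It vanishes on $C_j\cap C_l$. In particular, it vanishes on $E_0=\spn(C_P)$ and at $r_i$ for $i\in P\setminus\{j,l\}$. Equation~\ref{eq:circuit} gives $-\varphi_{jl}(r_j)=\varphi_{jl}(r_l)\geq0$. If this number were zero, $\varphi_{jl}$ would vanish on $W$. By Equation~\ref{eq:merge} it would then be both nonnegative and nonpositive on the full-dimensional cone $C_*$, which is impossible. We may therefore normalize it so that
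\[
\varphi_{jl}\Bigl(-\sum_{i\in P}u_ir_i\Bigr)=u_j-u_l.
\]
Use $u\mapsto-\sum_iu_ir_i$ to identify $\R^P/\R\mathbf 1$ with $W$. The forms $\varphi_{jl}$ have no common nonzero root in $W$, so $E_0\cap W=\{0\}$. Since $\dim(E_0)=m-|P|$, we obtain $E=E_0\oplus W$.

For $l\in([m]\setminus P)\cup\{*\}$, write $C_l=\tilde C_l\times W$ with $\tilde C_l\subseteq E_0$. For $j\in P$,
\begin{equation}
\label{eq:product}
C_j=\tilde C_*\times\{u:u_j\geq u_l\text{ for all }l\in P\}.
\end{equation}
The left side is contained in the right by the choice of $\varphi_{jl}$. Conversely, a point of $C_*$ with $u_j>u_l$ for all $l\in P\setminus\{j\}$ lies in none of these $C_l$, and hence lies in $C_j$. Taking closures gives equality.

\smallskip
\noindent\emph{Step 4: induction.}
The $\tilde m=m-|P|+1$ convex polyhedral cones $\tilde C_l$ cover $E_0$, which has dimension $\tilde m-1$. Given a nonempty set $\tilde J$ of their labels, form $J$ by replacing $*$, if present, with one element of $P$. By Equation~\ref{eq:product}, $C_J$ is the product of $\tilde C_{\tilde J}$ and a full-dimensional cone in $W$. Thus
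\[
\dim(\tilde C_{\tilde J})=m-|J|-(|P|-1)=\tilde m-|\tilde J|.
\]
The induction hypothesis gives a tree for the cones $\tilde C_l$. Turn its leaf $*$ into an internal vertex with children $P$. Equation~\ref{eq:product} shows that the new tree represents $C_1,\ldots,C_m$.
\end{proof}

\begin{theorem}
\label{thm:tree}
Let $h$ be a regular link. This holds in particular if $h$ is a concave link, a latent polyhedral link, or a tame link with a separation criterion. Then there is a unique tree $T$ on $[m]$ for which some linear isomorphism $A:\R^{m-1}\to E_T$ satisfies $AC_j=C_j^T$ for every $j$. For all designs and weights, the MLE is finite under $h$ if and only if it is finite under $h^T\circ A$. Every tree occurs.
\end{theorem}

\begin{proof}
The three special cases are regular by Proposition~\ref{prop:members} and Theorem~\ref{thm:converse}. Theorem~\ref{thm:existence}, Lemma~\ref{lem:dim}(c), and Proposition~\ref{prop:fan} give $T$ and $A$. The maps $h$ and $h^T\circ A$ are regular and have the same survival cones, so they have the same criterion. The link $h^T$ realizes $T$.

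For uniqueness, let $V_j$ be the space of linear forms that vanish on $C_j\cap(-C_j)$. In $E_T$ this lineality space consists of the $u$ whose components at all ancestors of $j$ are zero. Hence
\[
\dim(V_j\cap V_l)=\sum_{\nu\succ j,\ \nu\succ l}\bigl(|\ch(\nu)|-1\bigr).
\]
For $j\neq l$, the leaves below their last common ancestor are therefore the $i$ with $\dim(V_j\cap V_i)\geq\dim(V_j\cap V_l)$. These leaf sets determine $T$, and they do not depend on $A$.
\end{proof}

The number of trees on $[m]$ is $1,4,26,236,2752$ for $m=2,\ldots,6$ \citep[Section~5.2]{Stanley}. With three categories, the list consists of the multinomial criterion and the three sequential criteria. In the most common regression specification, the matrix $A$ plays no role.

\begin{corollary}
\label{cor:slopes}
Let $h$ be a regular link with tree $T$, and let the predictors be $B'x_i$, where $x_i\in\R^q$ is known and $B\in\R^{q\times(m-1)}$ is unrestricted.
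\begin{enumerate}[(a)]
\item At each internal vertex, retain the observations whose categories lie below it and relabel them by the corresponding child. The MLE under $h$ is finite if and only if the multinomial logit MLE is finite for each of these data sets.
\item Suppose that for every permutation $\sigma$ of $[m]$ there is an invertible matrix $M$ with $h_{\sigma(j)}(Mx)=h_j(x)$ for all $j$ and $x$. Then the MLE under $h$ is finite if and only if the multinomial logit MLE is finite.
\end{enumerate}
\end{corollary}

\begin{proof}
The map $AB':\R^q\to E_T$ is again unrestricted. The inequalities defining the cones $C_j^T$ then split into one multinomial system per internal vertex, on disjoint blocks of parameters. This proves (a). In (b), $MC_j=C_{\sigma(j)}$, so uniqueness makes $T$ invariant under all permutations. The leaf sets below two vertices are nested or disjoint. A set with between $2$ and $m-1$ elements has a permuted copy with which it is neither nested nor disjoint. Hence the root is the only internal vertex.
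\end{proof}

Part (b) shows that the criterion of \citet{AA} does not depend on the logistic form. It is the only criterion available to a tame link that treats nominal categories symmetrically.

\section{Concavity and Uniqueness}
\label{sec:uniqueness}

For concave models the criterion extends to rank-deficient designs, and concavity itself can be recognized from uniqueness of the estimate. The recession argument in (a) and the forward implication in (c) below are of the kind given by \citet{Kaufmann}. What Theorem~\ref{thm:existence} adds to (a) is that finitely many structure vectors always suffice.

\begin{theorem}
\label{thm:concave}
Let $h$ be a response map on $\R^k$.
\begin{enumerate}[(a)]
\item Let $h$ be concave, let $\mathcal S$ be the pooled structure set from Theorem~\ref{thm:existence}, and put $V=\spn(\mathcal S)$. Then $\ell$ is constant along $V^\perp$, and the MLE on $V$ is finite if and only if $\mathcal S$ has overlap. If $h$ is also real analytic, the MLE exists if and only if $\mathcal S$ has overlap, and it is then unique on $V$.
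\item If $h$ is concave, then $C_{[m]}$ is a subspace along which $h$ is constant. The restriction of $h$ to its orthogonal complement is nondegenerate. This complement has dimension at most $m-1$, and in the case of equality the restriction is a link.
\item A nondegenerate $h$ is concave if and only if the MLE is unique whenever all weights are positive and $[Z_1,\ldots,Z_n]$ has rank $p$.
\end{enumerate}
In particular, every link with the uniqueness property in (c) has the criterion of a tree.
\end{theorem}

\begin{proof}
For (a), Proposition~\ref{prop:members} shows that $\ell$ is nondecreasing along the cone $R$ from the proof of Theorem~\ref{thm:existence}. It is therefore constant along $R\cap(-R)=V^\perp$. Overlap means $R\cap V=\{0\}$, so the first equivalence is Theorem~\ref{thm:existence} on $V$. Now let $h$ be analytic. If $\beta$ is a maximizer and $b\in R\cap V$, then $\ell(\beta+tb)$ is constant for $t\geq0$, and hence for all $t$. If $-b$ were outside $R$, it would tend to $-\infty$ as $t\to-\infty$. Thus $b\in V\cap V^\perp=\{0\}$, so existence implies overlap. Two distinct maximizers in $V$ would make $\ell$ maximal on a segment, and hence on a line in $V$. This contradicts finiteness.

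For (b), all probabilities are nondecreasing along a vector of $C_{[m]}$ and sum to one, so they are constant along it. Hence $C_{[m]}$ is the subspace of directions of constancy. If $h(x)=h(z)$ with $x\neq z$, concavity gives $h\geq h(x)$ coordinatewise on the segment between them and $h\leq h(x)$ on the rest of their line. Thus $h$ is constant on the line, and $z-x\in C_{[m]}$. If $x_n\dir d$ and all $h_j(x_n)$ stay away from zero, then $d\in C_{[m]}$ by definition. The restriction is therefore nondegenerate, and its image is closed in $\Delta$. Invariance of domain gives the dimension bound. In the case of equality it shows that the image is also open, and hence equal to $\Delta$.

For (c), let $h$ be concave. If $\sum_jy_j\log h_j$ with positive $y_j$ is affine on a segment, then each $\log h_j$ is affine there. Each $h_j$ is then constant or strictly convex on the segment. Their sum is one, so all are constant, contrary to injectivity. Full rank now makes $\ell$ strictly concave, and nondegeneracy makes it tend to $-\infty$ at infinity.

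Conversely, assume uniqueness. Fix $j$, $\varepsilon>0$, and points $x_0,z_0$ with midpoint $c$. Put $\phi=\log h_j+\varepsilon\sum_l\log h_l$. For $\Lambda>0$, the function
\[
\phi(x)+\phi(z)-\Lambda\KL\Bigl(h(c)\,\Big\|\,h\Bigl(\frac{x+z}2\Bigr)\Bigr)
\]
is, up to a constant, a log-likelihood in $(x,z)$ with positive weights and full rank. It is symmetric in $x$ and $z$, so its unique maximizer has the form $(c_\Lambda,c_\Lambda)$. Comparison with $(x_0,z_0)$ gives
\[
2\phi(c_\Lambda)-\Lambda\KL\bigl(h(c)\,\|\,h(c_\Lambda)\bigr)\geq\phi(x_0)+\phi(z_0).
\]
Since $\phi\leq0$, the divergence tends to zero as $\Lambda\to\infty$. Hence $c_\Lambda\to c$ and $2\phi(c)\geq\phi(x_0)+\phi(z_0)$. Letting $\varepsilon\to0$ shows that the continuous function $\log h_j$ is midpoint concave, and therefore concave. The last assertion follows from Theorem~\ref{thm:tree}.
\end{proof}

The symmetrization in the last step is related to the theory of additively decomposed quasiconvex functions \citep{DK}.

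\section{Reference-Ratio and Adjacent-Category Models}
\label{sec:ratio}

Let $F$ be a continuous, strictly increasing distribution function on $\R$ and put $\psi=\log\{F/(1-F)\}$. The reference-ratio and adjacent-category links of \citet{PTGa} are defined by
\[
\log\frac{h_j(x)}{h_m(x)}=\psi(x_j)
\qquad\text{and}\qquad
\log\frac{h_j(x)}{h_{j+1}(x)}=\psi(x_j),\qquad j<m,
\]
respectively. Write $e_j$ for the coordinate vectors. Both links satisfy (T2) with $v=e_1$ and $l=1$, so they are tame whenever $F$ is definable as in (T1).

\begin{corollary}
\label{cor:ratio}
Let $F$ be definable as in (T1).
\begin{enumerate}[(a)]
\item If $m\geq3$ and either link has a separation criterion, then there is $\alpha\in(0,\infty)$ with
\begin{equation}
\label{eq:tail}
\lim_{s\to\infty}\{\psi(s+a)-\psi(s)\}=\alpha a\qquad\text{for all }a\in\R.
\end{equation}
In particular, both links admit discordant data sets for the probit, complementary log-log, cauchit, and Student $t$ choices of $F$.
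\item If $m\geq4$, the adjacent-category link has a separation criterion if and only if $F$ is logistic up to location and scale.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that the link has a separation criterion. By Theorem~\ref{thm:converse} it is regular. For the reference-ratio link, take $d=e_1+e_2$ and $l=2$. Then $h(td)\to(1/2,1/2,0,\ldots,0)$, so $J(d)=\{1,l\}$.

For the adjacent-category link, take $l=m$ and restrict $h$ to the plane spanned by $e_1$ and $e_{m-1}$. By Equation~\ref{eq:regular}, the survival cones of the restriction are the intersections of the $C_j$ with this plane, and the restriction is regular. As $\psi(x_1)=-\psi(x_{m-1})\to\infty$ in the plane, $h(x)$ tends to a vector with support $\{1,m\}$. Lemma~\ref{lem:dim}(a) gives a vector $d$ in the plane with $J(d)=\{1,l\}$. Since $h_1(td)/h_2(td)\to\infty$, we have $d_1>0$.

In both cases, let $\Gamma=\log(h_1^d/h_l^d)$. The limit in Equation~\ref{eq:tail} equals the finite number $\Gamma(ae_1)-\Gamma(0)$. As a function of $a$, such a limit is additive and nondecreasing, so it equals $\alpha a$ with $\alpha\geq0$. Since $h_1^d(ae_1)\geq h_1(ae_1)\to1$ as $a\to\infty$, we have $\alpha>0$. For $a>0$ the limit is infinite for probit and complementary log-log, and it is zero for Student $t$, including cauchit. This proves (a).

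For (b), let $m\geq4$. Then $d_2=0$, so $\Gamma(be_2)-\Gamma(0)=\psi(b)-\psi(0)$. By Lemma~\ref{lem:dim}(b) and (c), $\Gamma$ is constant along the hyperplane $L=\spn(C_{\{1,m\}})$. Since $\alpha>0$, we have $e_1\notin L$, so $e_2-ce_1\in L$ for some $c$. Therefore
\[
\psi(b)-\psi(0)=\Gamma(bce_1)-\Gamma(0)=\alpha cb.
\]
Thus $\psi$ is affine and $F$ is logistic. Conversely, an affine $\psi$ gives a concave link.
\end{proof}

For reference-ratio models, \citet{SHRb} showed that pairwise separation and overlap are not decisive under these nonlogistic links. Part (a) shows that no other function of the design and pattern is decisive. Part (b) shows that the logistic assumption in the adjacent-category result of \citet{SHRa} cannot be removed, even for distributions with exactly logistic tails.

\section{Conclusion}

Structure vectors do not have to be built into a model. They exist whenever the response map is regular, and in particular whenever the log-likelihood is concave. Among tame nondegenerate models, regularity is also necessary for finiteness of the MLE to be a property of the design and pattern. For links on the whole predictor space, the criteria are indexed by rooted trees.

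For diagnostic software this settles the scope of the method within that class. Either the existing overlap program applies once the survival cones are known, or a correct diagnostic must use the weights. For a regular link with category-specific coefficients, it is enough to know the tree and to run the multinomial check at each of its internal vertices.

Three limits of the results remain. Theorem~\ref{thm:converse} assumes tameness. Its second test data set uses limiting probabilities as weights, and we have not shown that integer counts always suffice. Finally, Theorem~\ref{thm:existence} covers restricted predictor domains, such as that of cumulative-link models, but the converse and the classification do not. Classifying the regular response maps on such domains is the next problem.

\end{document}
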